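# Long-Range Dependent Noise in Nonsmooth Stochastic Approximation: A Phase Transition at Hurst Index 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) for a strongly monotone Lipschitz operator has mean square error $\mathcal O(k^{-\delta})$ when the autocovariance of the noise is $\mathcal O(h^{-\delta})$ with $0<\delta<1$. We ask whether this rate survives when the Lipschitz condition is replaced by a bound on the size of the operator. For strictly stationary noise, we show that it does if $\delta<1/2$, that is, if the Hurst index exceeds $3/4$. If $\delta>1/2$, the dimension-free worst-case error is instead of exact order $k^{-3\delta/(2+2\delta)}$. For noise that is only weakly stationary, the exact order is $k^{-2\delta/(2+\delta)}$, which is slower for every $\delta$. The main upper bound compares runs started at different times on one noise path, and uses a Fourier inequality for positive definite functions with a one-sided increment bound. An explicit construction gives the matching lower bound. The results cover projected iterations and gradient play.

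## I. Introduction

Stochastic approximation [2] solves $F(x)=0$ from noisy evaluations of $F$. When $F$ is strongly monotone and the noise is a martingale difference sequence, the mean square error is $\mathcal O(1/k)$. The usual proof needs a second moment bound on the updates and no continuity of $F$ [3], [4]. It therefore handles constraints, subgradients, and games whose utilities have kinks.

Chandak, Yadav, Özgür and Bambos [1] obtained finite-time bounds for long-range dependent (LRD) noise. If the autocovariance is $\mathcal O(h^{-\delta})$, their bound is $\mathcal O(k^{-\delta})$, the rate of the sample mean. They assume that $F$ is Lipschitz, and their constant grows with the square of the condition number.

This raises a question: *does long memory make smoothness necessary?* The answer depends on the strength of the memory, and the rate $k^{-\delta}$ survives when the memory is strong. It also depends on whether the noise is strictly or only weakly stationary, a distinction that plays no role in [1].

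### A. Our Contributions

We determine the worst-case convergence exponent over strongly monotone operators of bounded size, uniformly in the dimension.

- **Strictly stationary noise.** The exponent is
$$\min\Big\{\delta,\ \frac{3\delta}{2+2\delta}\Big\}.$$
The branches meet at $\delta=1/2$, which corresponds to the Hurst index $H=1-\delta/2=3/4$. Our upper and lower bounds agree up to constants, except for a factor $\log^2k$ at $\delta=1/2$. This is the main result.
- **Weakly stationary noise.** The exponent is $2\delta/(2+\delta)$. Hence no argument that uses only the covariance of the noise can prove the main result.

The upper bounds concern the last iterate of the usual algorithm, with or without projection. The lower bounds need no projection.

### B. Related Work

The closest work is [1]. Earlier, Anantharam and Borkar [6] studied the asymptotic behavior of SA under LRD noise, and Kouritzin and Sadeghi [7] obtained convergence rates for linear iterations. Results on optimization and variational inequalities with dependent data, such as [8]–[10], rest on mixing or forgetting conditions. We impose none. To our knowledge, the transition at $H=3/4$ and the gap between the two kinds of stationarity are new.

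Several of our tools have precedents. Comparing two solutions at two different times is the doubling of variables of Kruzhkov [11] and of Crandall and Liggett [12]. Lemma 3 is an analogue of velocity averaging [13], with the age of a run acting as the velocity. It was suggested by the interaction and commutator proofs in [14], [15]. Worst-case operators are built by extending a prescribed monotone set in performance estimation [16], and rotations tuned to the horizon give the lower bounds in [17].

### C. Outline and Notation

Section II sets up the problem, and Section III states the results. Section IV reduces them to six lemmas. Section V gives applications, and Section VI lists what remains open. The appendices contain all proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Hilbert norms and inner products, and $a\wedge b=\min\{a,b\}$. The circle $\mathbb T$ is identified with $(-\pi,\pi]$. Constants $c,C>0$ may change between lines and depend only on $\beta\mu$ and $\delta$, defined below.

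## II. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$. From a deterministic $x_0\in\mathcal X$, the iteration is
$$x_{k+1}=\Pi\big(x_k-\beta_k(F(x_k)+\eta_k)\big),\qquad \beta_k=\frac{\beta}{k+K_0}.\tag{1}$$
For $\mathcal X=\mathbb R^d$ this is the iteration of [1].

**Assumption 1.** The map $F:\mathcal X\to\mathbb R^d$ is Borel. There are $\mu,G>0$ and $x^*\in\mathcal X$ such that, for all $x,y\in\mathcal X$ and $k\ge0$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad \mathbb E\|F(x_k)\|^2\le G^2 .$$

The second inequality follows from the first if $x^*$ is a root of $F$ or solves the associated variational inequality. The third holds if $\|F\|\le G$ on $\mathcal X$. Throughout, $K_0$ is an integer and $1\le\beta\mu\le K_0$.

## III. Noise Models and Results

Both models use the covariance bound of [1].

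**Assumption 2 (Covariance decay).** The noise has mean zero and is weakly stationary, meaning that $\mathbb E[\eta_{k+h}\eta_k^\top]$ does not depend on $k$. For some $\sigma>0$ and $\delta\in(0,1)$, the autocovariance $\gamma(h)=\mathbb E\langle\eta_0,\eta_h\rangle$ satisfies
$$|\gamma(h)|\le\sigma^2(1+h)^{-\delta},\qquad h\ge0.$$

We enlarge $G$ if necessary so that $\sigma\le G$, and we put
$$n=k+K_0,\qquad \varepsilon_n=\frac{\sigma^2}{G^2n^\delta}.$$

### A. Strictly Stationary Noise

**Assumption 3 (Strict stationarity).** The sequences $(\eta_k)_{k\ge0}$ and $(\eta_{k+1})_{k\ge0}$ have the same law.

The standard LRD models satisfy this assumption. They include fractional Gaussian noise, FARIMA processes with i.i.d. innovations, and nonlinear functions of either [5].

**Theorem 1.** *Under Assumptions 1–3, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*\|^2\le C\,\frac{G^2}{\mu^2}\Big(\varphi(n)+\frac{K_0}{n}\Big),\tag{2}$$
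*where*
$$\varphi(n)=\begin{cases}\varepsilon_n,&\delta<1/2,\\ \varepsilon_n\log^2(2n),&\delta=1/2,\\ \varepsilon_n^{3/(2+2\delta)},&\delta>1/2.\end{cases}$$

For $\delta<1/2$ the leading term is $C\sigma^2/(\mu^2n^\delta)$, as for the operator $F(x)=\mu x$. For $\delta>1/2$ the exponent is smaller than $\delta$, and $G$ enters the leading term. Both effects are unavoidable.

**Theorem 2.** *Fix $\mu,G,\sigma,\delta,\beta,K_0$ as above. For every sufficiently large $k$, there is an instance of Assumptions 1–3, with $\mathcal X=\mathbb R^d$, $F$ Lipschitz and $x_0=x^*$, such that*
$$\mathbb E\|x_k-x^*\|^2\ge c\,\frac{G^2}{\mu^2}\,\varepsilon_n^{\,1\wedge\frac{3}{2+2\delta}} .$$
*The noise can be chosen so that $\sum_h|\gamma(h)|=\infty$.*

The instance may depend on $k$, and so may its dimension and Lipschitz constant. There is thus no conflict with [1].

### B. Weakly Stationary Noise

**Theorem 3.** *Under Assumptions 1 and 2 alone, (2) holds with $\varphi(n)=\varepsilon_n^{2/(2+\delta)}$. Conversely, if Assumption 3 is dropped, Theorem 2 holds with the lower bound $c\,(G/\mu)^2\varepsilon_n^{2/(2+\delta)}$.*

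For example, at $\delta=2/3$ the exponent for a fixed Lipschitz operator is $2/3$. Without a bound on the Lipschitz constant, it is $3/5$ under strict stationarity and $1/2$ under weak stationarity.

## IV. Proof Outlines

Replace $x,F,\eta,\beta$ by $\mu(x-x^*)/G,\ F/G,\ \eta/G,\ \beta\mu$. We may then assume that $\mu=G=1$, $x^*=0$, $\sigma\le1$ and $\beta\ge1$.

In this section and the appendices, we index the iterates and the noise by the *age* $a=k+K_0$, so that the stepsize is $\beta/a$. Put $m_a=\mathbb E\|x_a\|^2$. Since $\|x\|\le\|F(x)\|$, we have $m_a\le1$.

### A. Why Is Noise Averaging Not Enough?

The proof in [1] subtracts an averaged noise from the iterate and bounds the resulting change in $F$ by the Lipschitz condition. Without that condition, resonance is possible. The noise may have spectral mass $\varepsilon_n\Omega^\delta$ at frequencies of order $\Omega/n$. For large $\Omega$, averaging over $n$ steps removes this part of the noise. A monotone operator, however, can rotate the iterate at the same frequency, and then the noise accumulates.

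What limits resonance is the decay of the stepsize. Two runs of different ages move at different speeds, so it is hard for both to stay in phase with one noise path. Strict stationarity turns this observation about two runs into a bound for a single run.

### B. Proof Technique

#### 1) Upper Bounds

Let $\mathcal H=L^2(\mathbb P;\mathbb R^d)$, with inner product $(X,Y)=\mathbb E\langle X,Y\rangle$ and norm $|X|$. Under Assumption 3, we realize the noise as a two-sided sequence on its path space. Composition with the shift is then a unitary operator $U$ on $\mathcal H$ with $U\eta_a=\eta_{a+1}$.

Fix $n\ge4K_0$. Let $\chi_a$ vanish outside $(n/4,2n)$, equal $1$ on $[n/2,n]$, and be linear on the two remaining intervals. Set $y_a=\chi_ax_a$, extended by zero to $a\in\mathbb Z$. Define
$$M=\max_{n/4\le a\le2n}m_a,\qquad W=\sup_{I,j}\frac1n\Big|\sum_{a\in I}(\eta_{a+j},y_a)\Big|,\qquad \mathcal E=W+M+\frac1n .$$
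Here $I$ ranges over the integer intervals in $[n/4,2n]$. For Theorem 1 we let $j$ range over $\mathbb Z$, and for Theorem 3 we take $j=0$. Note that $W\le2$.

The error is controlled by the correlation $W$ between the noise and the iterates.

**Lemma 1.** *Under Assumptions 1 and 2, $\ m_n\le\frac14m_{\lceil n/2\rceil}+C(W+1/n)$.*

Next, we correlate a run with a second run that was started $v$ steps earlier on the same noise path and is observed $h$ steps later:
$$Q(v,h)=\frac1n\sum_{b}(U^{-v}y_{b+v+h},\,y_b).$$

**Lemma 2.** *Under Assumptions 1–3, $\ Q(v,0)-Q(v,h)\le C\mathcal E\,h/v$ for all integers $v\ge1$ and $h\ge0$.*

Monotonicity gives this bound in one direction only. The next lemma shows that a one-sided bound still restricts the spectrum. Its square root is the source of the threshold $\delta=1/2$.

**Lemma 3.** *Let $\nu$ be a finite positive measure on $\mathbb T^2$ whose coefficients $q(v,h)=\int e^{i(vz+h\xi)}\,d\nu(z,\xi)$ are real. Suppose that $q(0,0)\le A$, and that $q(v,0)-q(v,h)\le Ah/v$ for all $v\ge1$, $h\ge0$. Then*
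$$\nu\big(|z|\le Z,\ |\xi|\ge\Xi\big)\le CA\sqrt{Z/\Xi}\qquad\text{whenever }0<Z\le\Xi\le\pi .$$

Pairing the spectrum of the iterates with that of the noise then bounds $W$.

**Lemma 4.** *In the setting of Theorem 1 or Theorem 3, with the corresponding $\varphi$, we have for every $\kappa\in(0,1)$*
$$W\le\kappa(M+1/n)+C_\kappa\varphi(n),$$
*where $C_\kappa$ depends only on $\kappa,\beta,\delta$.*

#### 2) Lower Bounds

We choose the trajectories first and fit an operator to them afterwards. A curve $X$ solves the continuous-time version of (1) with forcing $\zeta$ if the operator takes the value
$$\Phi(a)=-\frac a\beta\dot X(a)-\zeta(a)\tag{3}$$
at the point $X(a)$.

**Lemma 5.** *Let $r=r_n>0$ satisfy $r\to0$ and $nr^2\to\infty$. For each large $n$, suppose we are given finitely many pairs of $C^1$ curves $X^s,\zeta^s:[n/4,n]\to\mathcal K$ in a real Hilbert space, and a random sequence $(\eta_a)$ with values in a finite subset of $\mathcal K$. Define $\Phi^s$ by (3), and assume the following.*

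a) *$\|X^s\|=r$, $\ \|\Phi^s\|\le\frac1{20}$, $\ \|\dot\zeta^s\|\le\frac1{nr}$ and $\|\eta_a\|\le\frac1{20}$.*

b) *Any two pairs $(X,\Phi)$, $(X',\Phi')$ in $\{(X^s(a),\Phi^s(a))\}_{s,a}\cup\{(0,0)\}$ satisfy $\langle\Phi-\Phi',X-X'\rangle\ge\|X-X'\|^2$.*

c) *With probability at least $1/4$, there is an $s$ such that $\eta_a=\zeta^s(a)$ for all integers $a\in[n/4,n]$.*

*Then for large $n$ there is a Lipschitz, $1$-strongly monotone $F$ with $F(0)=0$, defined on a finite-dimensional subspace containing the noise values, for which the unprojected iterates started at $0$ satisfy*
$$\|F(x_a)\|\le1\ \text{ for all }a,\qquad m_n\ge r^2/100 .$$

For strictly stationary noise, one operator has to resonate with many time shifts of the same path. We achieve this on a surface that records both the age of the run, through $\tau=\log a$, and the phase $\theta$ of the noise.

Let $g(\theta)$ be the function $\lambda\mapsto e^{i\lambda\theta}$ in $L^2$ of the standard Gaussian measure. We regard complex $L^2$ spaces as real Hilbert spaces. Then $\langle g(\theta),g(\theta')\rangle=e^{-(\theta-\theta')^2/2}$ and $\|\dot g\|=1$.

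**Lemma 6.** *For every $N\ge4$ there is a $C^1$ map $Y(\tau,\theta)=Y_0(\tau,\theta)\oplus g(\theta)/\sqrt{10}$ into a Hilbert space with the following properties.*

a) *$\langle Y(\tau,\theta),Y(\tau',\theta')\rangle=R(\tau-\tau',\theta-\theta')$ for a function $R$.*

b) *$N/2\le\|Y\|^2\le N$, $\ \|\partial_\theta Y\|^2\le2$ and $\|\partial_\tau Y\|^2\le N^3$.*

c) *There are absolute constants $c_1,C_1>0$ such that, for $0\le v\le2$ and all $\theta$,*
$$Nv\,\partial_\theta R(v,\theta)\ge c_1(1\wedge N^2v^2)-C_1(1\wedge\theta^2).$$

The noise will act only on the second component of $Y$. This component carries a fraction of order $1/N$ of the squared norm and will move at a frequency of order $N^2/n$. These proportions attain the bound of Lemma 3.

## V. Applications

### A. Lipschitz Operators

Consider the setting of [1, Theorem 3], with $F$ being $L$-Lipschitz. The choice $\beta=12/\mu$ is admissible there for every $L$, with any integer $K_0\ge\beta L^2/\mu$. That theorem gives $\sup_k\mathbb E\|F(x_k)\|^2<\infty$, so Assumption 1 holds for some $G$. If the noise is strictly stationary and $\delta<1/2$, Theorem 1 yields
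$$\limsup_{k\to\infty}k^\delta\,\mathbb E\|x_k-x^*\|^2\le C\sigma^2/\mu^2 ,$$
where $C$ depends only on $\delta$. The noise term in [1] is larger by a factor of order $(L/\mu)^2$.

### B. Gradient Play in Strongly Monotone Games

When $-F$ collects the players' gradients or supergradients and $\mathcal X$ is the product of their action sets, (1) is projected gradient play. The power-control experiment in [1] uses a scheme of this type, although the theorems there do not include projection. Theorem 1 gives the rate $k^{-(2-2H)}$ for fractional Gaussian noise with $H>3/4$, even for nonsmooth utilities.

The lower bounds also apply to games. Every continuous $F$ on $\mathbb R^d$ arises from $d$ players with scalar actions and utilities $u_i(x)=-\int_0^{x_i}F_i(t,x_{-i})\,dt$.

## VI. Conclusion & Future Work

Under strictly stationary noise, strong monotonicity and a size bound give the rate of the sample mean when $H>3/4$, and they do not when $H<3/4$. Under weak stationarity they never do.

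We have not determined the power of the logarithm at $H=3/4$. Our examples with rates slower than $k^{-\delta}$ use non-Gaussian noise and unrestricted dimension, and they concern iteration (1). They do not settle the rates for Gaussian noise, for a fixed dimension, for gradient operators, or for other algorithms.

## Appendix A. Proofs from Section IV

Put $\Delta_a=x_{a+1}-x_a$. Since $\Pi$ is nonexpansive and $|F(x_a)+\eta_a|\le2$, we have $|\Delta_a|\le2\beta/a$. For the same reason, every $\mathcal X$-valued $X\in\mathcal H$ satisfies
$$2(\Delta_a,x_a-X)\le|x_{a+1}-X|^2-|x_a-X|^2\le-\frac{2\beta}a\big(F(x_a)+\eta_a,\,x_a-X\big)+\frac{4\beta^2}{a^2}.\tag{4}$$
If $(u_a)$ is a unimodal sequence with values in $[0,1]$, its superlevel sets are intervals. Integrating over the level gives, for each admissible $j$,
$$\frac1n\Big|\sum_au_a(\eta_{a+j},y_a)\Big|\le W.\tag{5}$$

### A. Proof for Lemma 1

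Take $X=0$ in (4). Since $\beta\ge1$,
$$m_{a+1}\le\Big(1-\frac2a\Big)m_a-\frac{2\beta}a(\eta_a,x_a)+\frac{4\beta^2}{a^2}.$$
Multiply by $a(a-1)$ and sum over $n_0\le a<n$, where $n_0=\lceil n/2\rceil$. On this range $x_a=y_a$, so (5) applies with $u_a=(a-1)/n$ there and $u_a=0$ elsewhere. We obtain
$$(n-1)(n-2)m_n\le(n_0-1)(n_0-2)m_{n_0}+2\beta n^2W+4\beta^2n .$$
The lemma follows because $(n_0-1)(n_0-2)\le(n-1)(n-2)/4$ and $n\ge4$. ∎

### B. Proof for Lemma 2

Put $p=v+h$. It suffices to prove
$$p\,\big(Q(v,h)-Q(v,h+1)\big)\le C\mathcal E,\tag{6}$$
since we can then use $p\ge v$ and sum over $h$. Both terms vanish if $p\ge2n$, so assume $p<2n$.

Let a prime denote the image under $U^{-v}$. The sequence $x'$ obeys the iteration with noise $\eta'_a=\eta_{a-v}$, and $(x',\eta')$ has the same law as $(x,\eta)$.

Take $a=b+p$ with $\chi_a\chi_b>0$. Apply (4) to $x'_a$ with $X=x_b$, and to $x_b$ with $X=x'_a$. Multiply these inequalities by $a/2$ and $b/2$ respectively, and add them. The terms containing $F$ have a nonpositive sum by monotonicity, so
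$$(a\Delta'_a-b\Delta_b,\ x'_a-x_b)\le-\beta(\eta'_a-\eta_b,\ x'_a-x_b)+C/n.\tag{7}$$
Write $a\Delta_a'-b\Delta_b=p\Delta'_a+b(\Delta'_a-\Delta_b)$ and $\varrho_b=|x'_{b+p}-x_b|^2$. By the identity $2(\Delta,x)=|x+\Delta|^2-|x|^2-|\Delta|^2$, the left side of (7) is at least
$$-p(\Delta'_a,x_b)+\frac p2(m_{a+1}-m_a)+\frac b2(\varrho_{b+1}-\varrho_b)-\frac Cn .$$

Now multiply (7) by $\chi_{b+p}\chi_b/n$ and sum over $b$. The sequences $p\chi_{b+p}\chi_b/n$ and $b\chi_{b+p}\chi_b/n$ have total variation at most $C$. At all indices involved, $m_a\le M$ and $\varrho_b\le4M$. Summation by parts therefore bounds the two difference terms by $CM$ in absolute value.

For the noise term, unitarity of $U$ gives
$$\chi_a\chi_b(\eta'_a-\eta_b,\ x'_a-x_b)=\chi_{a-p}(\eta_a-\eta_{a-h},\ y_a)+\chi_{b+p}(\eta_b-\eta_{b+h},\ y_b).$$
By (5), its contribution is at most $4\beta W$. Hence
$$-\frac pn\sum_b(\chi_{b+p}\Delta'_{b+p},\ y_b)\le C\mathcal E .$$
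Finally, $y'_{a+1}-y'_a=\chi_a\Delta'_a+(\chi_{a+1}-\chi_a)x'_{a+1}$, and $|\chi_{a+1}-\chi_a|\le4/n$. Replacing $\chi_a\Delta'_a$ by $y'_{a+1}-y'_a$ thus changes the left side by at most $CM$. This proves (6). ∎

### C. Proof for Lemma 3

Let $t=Z\Xi$. For $v\in\mathbb Z$ define
$$\Theta(v)=\int_{\xi\ne0}\frac{e^{ivz}}{1+t|v|+itv\cot(\xi/2)}\,d\nu(z,\xi).$$
We estimate $\Sigma=\sum_ve^{-Z|v|}\Theta(v)$ from both sides.

For $v\ge1$, let $\mathsf h$ be geometric on $\{0,1,\dots\}$ with mean $1/(2tv)$. For $\xi\neq0$,
$$1-\mathbb Ee^{i\mathsf h\xi}=\Big(1+\frac{2tv}{1-e^{i\xi}}\Big)^{-1}=\frac1{1+tv+itv\cot(\xi/2)},$$
and the left side vanishes at $\xi=0$. Thus $\Theta(v)=q(v,0)-\mathbb E\,q(v,\mathsf h)$. This number is real and at most $A/(2tv^2)$. Moreover, $\Theta(-v)=\overline{\Theta(v)}$ and $|\Theta|\le A$. Since $t\le\pi^2$,
$$\Sigma\le A+2A\sum_{v\ge1}\Big(1\wedge\frac1{2tv^2}\Big)\le CA\,t^{-1/2}.\tag{8}$$

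For the other direction, let $\mathsf e$ be standard exponential and let $\mathsf c$ be an independent standard Cauchy variable. Put $V_\xi=t\,\mathsf e\,(\mathsf c-\cot(\xi/2))$. Conditioning on $\mathsf e$ shows that
$$\mathbb Ee^{ivV_\xi}=\frac1{1+t|v|+itv\cot(\xi/2)}.$$
Consequently $\Sigma=\int_{\xi\ne0}\mathbb E\,P(z+V_\xi)\,d\nu$, where, by Poisson summation,
$$P(\theta)=\sum_{v\in\mathbb Z}e^{-Z|v|+iv\theta}=\sum_{j\in\mathbb Z}\frac{2Z}{Z^2+(\theta+2\pi j)^2}\ge\frac{2Z}{Z^2+\theta^2}>0.$$
Suppose $|z|\le Z$ and $|\xi|\ge\Xi$. The event $\{\mathsf e\le1,\ |\mathsf c|\le1\}$ has probability greater than $1/4$. On this event,
$$|z+V_\xi|\le Z+Z\Xi(1+2/\Xi)\le7Z .$$
Hence $\Sigma\ge\nu(|z|\le Z,\ |\xi|\ge\Xi)/(100Z)$. Comparing with (8) proves the lemma. ∎

### D. Proof for Lemma 4

**Strictly stationary noise.** Equip the complexification of $\ell^2(\mathbb Z;\mathcal H)$ with the inner product $[w,y]=\frac1n\sum_a(w_a,y_a)$. The operators
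$$(Tw)_a=U^{-1}w_{a+1},\qquad (Sw)_a=w_{a+1}$$
are commuting unitaries. By the spectral theorem, each $w$ has a positive measure $\nu_w$ on $\mathbb T^2$ with $[T^vS^hw,w]=\int e^{i(vz+h\xi)}d\nu_w$. Applying Cauchy–Schwarz to the spectral projections gives, for any finite Borel partition $\mathcal P$ of $\mathbb T^2$,
$$|[w,y]|\le\sum_{B\in\mathcal P}\sqrt{\nu_w(B)\,\nu_y(B)}.\tag{9}$$
We use the cells $J_i\times J_l$, where $J_0=\{\theta\in\mathbb T:|\theta|\le1/n\}$ and $J_l=\{\theta\in\mathbb T:2^{l-1}/n<|\theta|\le2^l/n\}$ for $l\ge1$. At most $C\log(2n)$ of the sets $J_l$ are nonempty.

*Spectrum of the iterates.* The total mass of $\nu_y$ is at most $2M\le2(1\wedge\mathcal E)$. Also,
$$\int|e^{i\xi}-1|^2d\nu_y=\frac1n\sum_a|y_{a+1}-y_a|^2\le\frac C{n^2}.$$
Therefore
$$\nu_y(\mathbb T\times J_l)\le C\,(\mathcal E\wedge4^{-l}).\tag{10}$$
The coefficients of $\nu_y$ are the real numbers $Q(v,h)$. For $l>i$, Lemmas 2 and 3 with $Z=2^i/n$ and $\Xi=2^{l-1}/n$ give
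$$\nu_y(J_i\times J_l)\le C\mathcal E\,2^{(i-l)/2}.\tag{11}$$

*Spectrum of the noise.* Let $w_a=\mathbf 1_I(a)\eta_{a+j}$. Then
$$[T^vS^hw,w]=\frac{\gamma(h)}n\sum_b\mathbf 1_I(b+v+h)\mathbf 1_I(b).$$
Let $f$ be the spectral measure of $\gamma$. Comparing coefficients shows that $\nu_w$ is the image of
$$\frac1{2\pi n}\Big|\sum_{a\in I}e^{iaz}\Big|^2dz\otimes f(d\omega)$$
under $(z,\omega)\mapsto(z,z+\omega)$. The first factor has total mass at most $2$ and density at most $C/(nz^2)$, so it gives $J_i$ mass at most $C2^{-i}$. On the preimage of $J_i\times J_l$ we have $|\omega|\le(2^i+2^l)/n$. Lemma 7 now gives
$$\nu_w(J_i\times J_l)\le C\varepsilon_n2^{-i}\,2^{\delta\max\{i,l\}}.\tag{12}$$

*Summation.* By (10) and (12), the cells with $l\le i$ contribute at most
$$C\sqrt{\varepsilon_n\mathcal E}\sum_i(i+1)2^{-i(1-\delta)/2}\le C\sqrt{\varepsilon_n\mathcal E}$$
to (9). For the other cells, use (10)–(12) and sum the factor $2^{-i/4}$ over $i$. Taking the supremum over $I$ and $j$ yields
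$$W\le C\sqrt{\varepsilon_n}\Big(\sqrt{\mathcal E}+\sum_{l:\,J_l\neq\emptyset}2^{l\delta/2}\big(\sqrt{\mathcal E}\,2^{-l/4}\wedge2^{-l}\big)\Big).\tag{13}$$
The sum is at most $C\sqrt{\mathcal E}$ if $\delta<1/2$, and at most $C\sqrt{\mathcal E}\log(2n)$ if $\delta=1/2$. If $\delta>1/2$, its terms increase geometrically until $2^l=\mathcal E^{-2/3}$ and decrease geometrically afterwards. It is then at most $C\mathcal E^{(2-\delta)/3}$.

For fixed $p\in(0,1)$ and all $\varepsilon>0$, Young's inequality gives
$$C\sqrt\varepsilon\,\mathcal E^p\le\frac\kappa4\mathcal E+C_\kappa\varepsilon^{1/(2-2p)}.\tag{14}$$
Apply this to the two terms in (13), with $p=1/2$ or $p=(2-\delta)/3$. When $\delta=1/2$, include $\log^2(2n)$ in $\varepsilon$. Since $\varepsilon_n\le\varphi(n)$, we get $W\le\frac\kappa2\mathcal E+C_\kappa\varphi(n)$. As $W$ is finite, the term $\kappa W/2$ can be absorbed into the left side.

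**Weakly stationary noise.** Use the spectral measures of $S$ alone, and the partition $(J_l)$. The proof of (10) is unchanged. The measure of $w$ is still the $\xi$-marginal of the measure displayed above, because its coefficients involve only $\gamma$. Summing (12) over $i$ shows that it gives $J_l$ mass at most $C\varepsilon_n2^{l\delta}$. Hence
$$W\le C\sqrt{\varepsilon_n}\sum_l2^{l\delta/2}\big(\sqrt{\mathcal E}\wedge2^{-l}\big)\le C\sqrt{\varepsilon_n}\,\mathcal E^{(2-\delta)/4}.$$
We conclude by (14) with $p=(2-\delta)/4$. ∎

### E. Proof for Lemma 5

We use two facts from [18, Chapter II].

- A monotone subset of $\mathcal K\times\mathcal K$ has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.
- For a maximal monotone $B$ and $\epsilon>0$, the Yosida approximation $B_\epsilon=\epsilon^{-1}(\mathrm{Id}-(\mathrm{Id}+\epsilon B)^{-1})$ is everywhere defined, monotone and Lipschitz. It satisfies $B_\epsilon(x)\in B(x-\epsilon B_\epsilon(x))$.

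*The operator.* By b), the pairs $(X^s(a),\Phi^s(a)-X^s(a))$ together with $(0,0)$ form a monotone set. For large $n$, their second coordinates have norm at most $1/10$. Applying the first fact to the inverse set gives a maximal monotone extension $B$ whose range lies in the ball of radius $1/10$. Define
$$F(x)=x+B_{1/n}(x)+\frac15\Big(1\wedge\Big(\frac{\|x\|}r-1\Big)_+\Big)\frac x{\|x\|}.$$
The last term is the Lipschitz gradient of a convex function, and it vanishes for $\|x\|\le r$. Thus $F$ is Lipschitz and $1$-strongly monotone, and $F(0)=0$. The second fact and monotonicity of $B$ also give
$$\langle F(x)-\Phi^s(t),\,x-X^s(t)\rangle\ge\|x-X^s(t)\|^2-1/n\qquad\text{for all }x,s,t.\tag{15}$$
We have $\|F(x)-x+\eta_a\|\le7/20$ and $\beta/a\le1$. By induction, $\|x_a\|\le7/20$. Hence $\|F(x_a)\|$ and $\|F(x_a)+\eta_a\|$ are at most $1$.

*Confinement.* Let $\rho_a=(\|x_a\|-2r)_+$. If $\rho_a>0$, then
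$$\Big\langle F(x_a)+\eta_a,\frac{x_a}{\|x_a\|}\Big\rangle\ge\|x_a\|+\frac15-\frac1{10}-\frac1{20}\ge\rho_a .$$
Comparing $x_{a+1}$ with the projection of $x_a$ onto the ball of radius $2r$ gives, in all cases,
$$\rho_{a+1}^2\le(1-2/a)\rho_a^2+\beta^2/a^2 .$$
Multiply by $a(a-1)$ and sum, starting from $\rho_{K_0}=0$. This shows that $\rho_a^2\le C/n$ for $a\ge n/4$. For these ages, $\|x_a\|\le2r+o(r)$.

*Tracking.* Work on the event in c), and drop the index $s$. Let $x(t)$ interpolate the iterates linearly. Put $e(t)=x(t)-X(t)$ for $\lceil n/4\rceil\le t\le n$, so that $\|e(t)\|\le3r+o(r)$. For $t\in(a,a+1)$, condition a) and (3) give
$$\dot e(t)=-\frac\beta t\big(F(x_a)-\Phi(t)\big)+\mathcal O\Big(\frac1{n^2r}\Big).$$
Combining this with (15) and $\|x(t)-x_a\|\le C/n$, we obtain
$$\frac d{dt}\|e\|^2\le-\frac2t\|e\|^2+\frac C{n^2}.$$
Multiply by $t^2$ and integrate. Since $nr^2\to\infty$, the result is $\|e(n)\|\le3r/4+o(r)$. Thus $\|x_n\|\ge r/5$ on the event in c), and $m_n\ge r^2/100$.

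*Finite dimension.* Only finitely many paths occur up to age $n$. Let $V$ be spanned by the noise values and by all values of $F(x_a)$ with $a\le n$. Restrict $F$ to $V$ and compose it with the orthogonal projection onto $V$. This preserves strong monotonicity, the Lipschitz property, and the iterates up to age $n$. It also preserves the bound on $\|F(x)-x\|$, so $\|F(x_a)\|\le1$ at all ages. ∎

### F. Proof for Lemma 6

Let $Y_0(\tau,\theta)$ be the function $(\lambda,w)\mapsto e^{i(\lambda\theta-w\tau)}$ in $L^2$ of the measure
$$\frac{e^{-\lambda w}}{\lambda(1+\lambda^2)}\,d\lambda\,dw,\qquad\lambda\ge1/N,\quad w\ge0 .$$
Then a) holds with
$$R(v,\theta)=\operatorname{Re}\int_{1/N}^\infty\frac{e^{i\lambda\theta}}{\lambda(\lambda+iv)}\,\frac{d\lambda}{1+\lambda^2}+\frac1{10}e^{-\theta^2/2}.$$
Direct integration gives $\|Y_0\|^2=N-\arctan N$, $\ \|\partial_\theta Y_0\|^2\le\pi/2$ and $\|\partial_\tau Y_0\|^2\le2N^3/3$. This proves b). The map is $C^1$ by dominated convergence.

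Part c) is trivial for $v=0$. Let $0<v\le2$ and $V=Nv$. We have
$$\partial_\theta R(v,\theta)=\operatorname{Re}\int_{1/N}^\infty\frac{e^{i\lambda\theta}}{v-i\lambda}\,\frac{d\lambda}{1+\lambda^2}-\frac\theta{10}e^{-\theta^2/2}.$$
The point of the construction is that this integral becomes positive when extended down to $\lambda=0$. Indeed, writing $(v-i\lambda)^{-1}=\int_0^\infty e^{-vw+i\lambda w}dw$ gives
$$\operatorname{Re}\int_0^\infty\frac{e^{i\lambda\theta}}{v-i\lambda}\,\frac{d\lambda}{1+\lambda^2}=\frac\pi2\int_0^\infty e^{-vw-|\theta+w|}\,dw\ge\frac{\pi e^{-|\theta|}}{2(1+v)}\ge\frac12e^{-|\theta|}.$$
The added part has modulus at most $1/V$. Also, $|\theta|e^{-\theta^2/2}\le\frac52e^{-|\theta|}$. Hence
$$V\partial_\theta R(v,\theta)\ge\frac V4e^{-|\theta|}-1 .$$
The right side is always at least $-1$, which settles the case $|\theta|\ge1$. It is at least $1$ when $|\theta|\le1$ and $V\ge24$.

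It remains to treat $|\theta|\le1$ and $V\le24$. At $\theta=0$ the integrand has positive real part, so
$$\partial_\theta R(v,0)\ge\int_{1/N}^{2/N}\frac v{v^2+\lambda^2}\,\frac{d\lambda}{1+\lambda^2}\ge\frac V{2(V^2+4)}\ge\frac V{1160}.$$
Since $|\partial_\theta^2R|\le\|\partial_\theta Y\|^2\le2$, we conclude that
$$V\partial_\theta R(v,\theta)\ge\frac{V^2}{1160}-2V|\theta|\ge\frac{V^2}{2320}-2320\,\theta^2 .$$
This proves c). ∎

## Appendix B. Proofs for Theorems 1, 2 and 3

### A. Proof for Theorem 1

For $\iota>0$, put $\psi(n)=\varphi(n)+K_0/n+\iota$. Then $\Gamma=\sup_{n\ge K_0}m_n/\psi(n)$ is finite.

The function $n\psi(n)$ is nondecreasing. Hence $\psi(\lceil n/2\rceil)\le2\psi(n)$, and $\psi(a)\le4\psi(n)$ for $n/4\le a\le n$. The latter bound also holds for $n\le a\le2n$, by the form of $\varphi$. Thus $M\le4\Gamma\psi(n)$.

For $n<4K_0$ we have $m_n/\psi(n)\le4$. For $n\ge4K_0$, Lemmas 1 and 4 give
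$$m_n/\psi(n)\le\Gamma/2+C\kappa\Gamma+C_\kappa .$$
Choose $\kappa$ so that $C\kappa\le1/4$. Then $\Gamma$ is bounded by a constant depending only on $\beta$ and $\delta$. Letting $\iota\to0$ proves (2). ∎

### B. Proof for Theorem 2

**Case $\delta\le1/2$.** Take $d=1$ and $F(x)=x$. Let the noise be stationary Gaussian with $\gamma(h)=\sigma^2(1+|h|)^{-\delta}$, which is a covariance by Pólya's criterion. Started at zero, $x_n=-\sum_{a<n}w_a\eta_a$, where $w_a\ge0$ and $1-K_0/n\le\sum_aw_a\le1$. Hence $m_n\le1$ for all $n$, and $m_n\ge\varepsilon_n/4$ for $n\ge2K_0$.

**Case $\delta>1/2$.** Let $\Lambda,\Lambda'\ge1$ and $c_0>0$ be constants, to be chosen in this order. Set
$$N=\varepsilon_n^{-1/(2+2\delta)},\qquad\Omega=\Lambda N^2,\qquad\alpha=c_0N^{-2}.$$
For large $n$ we have $N\ge4$ and $\Omega\le n$. Take $Y$ from Lemma 6, and write $Y_1(\theta)=0\oplus g(\theta)/\sqrt{10}$. For $s=0,\dots,n-1$, define
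$$X^s(a)=\alpha\,Y\Big(\log a,\frac{\Omega(a+s)}n\Big),\qquad\zeta(t)=-\alpha\Lambda'N\,Y_1\Big(\frac{\Omega t}n\Big),\qquad\zeta^s(a)=\zeta(a+s).$$
Then (3) reads
$$\Phi^s(a)=\alpha\Big(-\frac1\beta\partial_\tau Y-\frac{a\Omega}{\beta n}\partial_\theta Y+\Lambda'NY_1\Big).$$
We verify the hypotheses of Lemma 5 with $r=\alpha\|Y\|$.

*Monotonicity.* Take two points $Y,Y'$ with ages $a\ge a'$. Let $v=\log(a/a')\in[0,2]$, and let $\theta$ be the first phase minus the second. Since $\|Y\|$ is constant, each partial derivative $\partial$ satisfies
$$\langle\partial Y,Y\rangle=0,\qquad\langle\partial Y,Y'\rangle=-\langle\partial Y',Y\rangle=\partial R(v,\theta).$$
The $\partial_\tau$ terms therefore cancel, and
$$\alpha^{-2}\langle\Phi-\Phi',X-X'\rangle=\frac{\Omega(a-a')}{\beta n}\,\partial_\theta R(v,\theta)+\Lambda'N\|Y_1-Y_1'\|^2 .$$
By the mean value theorem, $(a-a')/n=uv$ for some $u\in[1/4,1]$. Moreover, $\|Y_1-Y_1'\|^2\ge(1\wedge\theta^2)/20$. By Lemma 6 c), the right side is at least
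$$N\Big[\frac{\Lambda c_1}{4\beta}(1\wedge N^2v^2)+\Big(\frac{\Lambda'}{20}-\frac{\Lambda C_1}\beta\Big)(1\wedge\theta^2)\Big].$$
On the other hand, Lemma 6 b) gives
$$\|Y-Y'\|^2\le4N\wedge(2N^3v^2+4\theta^2)\le4N\big[(1\wedge N^2v^2)+(1\wedge\theta^2)\big].$$
Choose $\Lambda$ and then $\Lambda'$ so that both coefficients in the lower bound are at least $4$. This proves b) for any two points on the curves. For the pair $(0,0)$, note that $\langle\Phi,X\rangle=\alpha^2\Lambda'N/10\ge r^2$, because $\Lambda'\ge80$.

*Sizes and noise.* We have
$$\|\Phi^s\|\le c_0(1+2\Lambda+\Lambda'),\qquad\|\zeta\|\le c_0\Lambda'/N,\qquad\|\dot\zeta\|\le CN/n,$$
and $c_0^2N^{-3}/2\le r^2\le c_0^2N^{-3}$. Choose $c_0=\frac1{20}(1+2\Lambda+\Lambda')^{-1}$. Then $2\|\zeta\|^2\le N^{-2}\le\varepsilon_n\Omega^\delta$.

Lemma 8 therefore provides a strictly stationary noise satisfying Assumption 2 and condition c). Condition a) holds for large $n$. Finally, $r\to0$, and $nr^2\to\infty$ because $3\delta/(2+2\delta)<1$. Lemma 5 gives
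$$m_n\ge cN^{-3}=c\,\varepsilon_n^{3/(2+2\delta)} .$$

**Nonsummable covariance.** The scalar example is defined for every $\delta$, and its covariance is not summable. Take its independent direct sum with the instance above, building both with $G/2$ and $\sigma/2$ in place of $G$ and $\sigma$. Both covariances are nonnegative, so their sum is not summable. The assumptions still hold, and the lower bound loses only a constant factor. ∎

### C. Proof for Theorem 3

The upper bound follows from Lemmas 1 and 4 exactly as for Theorem 1.

For the lower bound, set
$$\Omega=\varepsilon_n^{-1/(2+\delta)},\qquad r=\frac1{60\,\Omega},\qquad\zeta(t)=-2r\,g(\Omega t/n).$$
For large $n$, $1\le\Omega\le n$ and $2\|\zeta\|^2\le\Omega^{-2}=\varepsilon_n\Omega^\delta$. Let $\eta$ and the offset $\mathsf s$ be given by Lemma 8. We will place the different time shifts in nearly orthogonal directions.

For each $s=0,\dots,2n-1$, choose an orthonormal basis $(q_{s,l})_{l\le D}$ of $\mathbb R^D$ such that
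$$|\langle q_{s,l},q_{s',l'}\rangle|\le r\qquad\text{whenever }(s,l)\ne(s',l').$$
Such bases exist for large $D$. For independent uniformly random bases, each of the at most $(2nD)^2$ conditions fails with probability at most $2e^{-Dr^2/2}$.

Let $\mathsf l$ be uniform on $\{1,\dots,D\}$ and independent of everything else. Define $\tilde\eta_a=q_{\mathsf s,\mathsf l}\otimes\eta_a$. This sequence has mean zero, and averaging over $\mathsf l$ gives
$$\mathbb E[\tilde\eta_a\tilde\eta_b^\top]=D^{-1}I_D\otimes\mathbb E[\eta_a\eta_b^\top].$$
So $\tilde\eta$ is weakly stationary and has the same $\gamma$ as $\eta$.

With $\theta=\Omega(a+s)/n$, take $X^{s,l}(a)=q_{s,l}\otimes rg(\theta)$ and $\zeta^{s,l}(a)=q_{s,l}\otimes\zeta(a+s)$. Then
$$\Phi^{s,l}(a)=q_{s,l}\otimes r\Big(2g(\theta)-\frac{a\Omega}{\beta n}\dot g(\theta)\Big).$$
We have $\|\Phi\|\le r(2+\Omega)\le1/20$, $\ \|\dot\zeta\|=1/(30n)$ and $\|\tilde\eta_a\|=2r$. Thus a) and c) of Lemma 5 hold.

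For b), first note that $\langle\Phi-X,X\rangle=r^2$, which handles the pair $(0,0)$. For two points on the same curve, with phase difference $\vartheta=\Omega(a-a')/n$,
$$\langle\Phi-\Phi',X-X'\rangle-\|X-X'\|^2=r^2\Big(2(1-e^{-\vartheta^2/2})-\frac{\vartheta^2}\beta e^{-\vartheta^2/2}\Big)\ge0 .$$
For points on different curves, the same difference equals
$$2r^2-\langle\Phi-X,X'\rangle-\langle\Phi'-X',X\rangle\ge2r^2-2r^2/10\ge0,$$
by the near orthogonality of the bases.

Since $r\to0$ and $nr^2\to\infty$, Lemma 5 gives $m_n\ge c\,\varepsilon_n^{2/(2+\delta)}$. The covariance is made nonsummable as before. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 7.** *Under Assumption 2, the measure $f$ with $\gamma(h)=\int e^{ih\omega}f(d\omega)$ satisfies $f(|\omega|\le t)\le C\sigma^2t^\delta$ for all $t>0$.*

*Proof.* For $t>1$, use $f(\mathbb T)\le\sigma^2$. For $t\le1$, let $\ell=\lfloor1/t\rfloor$. If $|\omega|\le t$, then $|\sum_{a=0}^{\ell-1}e^{ia\omega}|\ge\ell/2$. Hence
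$$\frac{\ell^2}4f(|\omega|\le t)\le\sum_{a,b=0}^{\ell-1}\gamma(|a-b|)\le C\sigma^2\ell^{2-\delta}.$$
The claim follows since $\ell\ge1/(2t)$. ∎

**Lemma 8.** *Let $1\le\Omega\le n$, and suppose that $\langle\zeta(t+h),\zeta(t)\rangle=A^2e^{-(\Omega h/n)^2/2}$ with $2A^2\le\varepsilon_n\Omega^\delta$. Let $\mathsf s$ be uniform on $\{0,\dots,2n-1\}$, and let $(\epsilon_i)$ be i.i.d. uniform signs independent of $\mathsf s$. Write $a+\mathsf s=2ni+j$ with $0\le j<2n$, and set $\eta_a=\epsilon_i\zeta(j)$.*

*Then $\eta$ takes finitely many values and satisfies Assumptions 2 and 3. With probability at least $1/4$, we have $\mathsf s<n$ and $\eta_a=\zeta(a+\mathsf s)$ for all $0\le a\le n$.*

*Proof.* As $a$ varies, the pair $(j,\epsilon_i)$ is a stationary Markov chain. Hence $\eta$ is strictly stationary, and the signs make it centered. For $h\ge0$,
$$\gamma(h)=\Big(1-\frac h{2n}\Big)_+A^2e^{-(\Omega h/n)^2/2}.$$
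With $u=\Omega h/n$, we have $1+h\le(n/\Omega)(1+u)$ and $(1+u)e^{-u^2/2}\le2$. Therefore $(1+h)^\delta\gamma(h)\le2A^2(n/\Omega)^\delta\le\sigma^2$. The last claim holds on the event $\{\mathsf s<n,\ \epsilon_0=1\}$. ∎
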